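# Among I.I.D. Keys, Uniform Keys Minimize Every Upper Tail of the Path Length of a Binary Trie

Claude

*Autonomous unpublished manuscript*

**Abstract.** The external path length of a trie counts the symbols that radix sort inspects. Tail bounds for it are usually proved for uniformly random keys. We ask whether uniform keys are the best case. For binary strings we show that they are: for every $n$ and every $t$, no distribution of $n$ independent, identically distributed keys makes a path length of at least $t$ less likely than the uniform distribution does. The same holds for the excess path length, which is the cost of Bucket Sort when the buckets are sorted by radix exchange.

The answer depends on the size $d$ of the alphabet. In the weaker sense of second-order stochastic dominance, uniform keys are optimal for every $n$ if and only if $d\le 3$. For each $d\ge4$ there are infinitely many $n$ for which biased keys produce a shortest possible trie more often than uniform keys do. For $d\ge 42$ and $n=3d^2$, uniform keys do not even minimize the expected path length.

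## 1 Introduction

Radix exchange sort splits $n$ binary strings according to their first bit, and recurses on every part that contains at least two strings. Its recursion tree is the minimal trie of the strings. The number of bits it inspects is the *nonvoid external path length* $p_0$ of this trie, i.e., the sum of the depths of the leaves [Knu98]. If the keys are first distributed among $2^k$ buckets, as in Bucket Sort, then the number of bits inspected inside the buckets is the *$k$-excess path length* $p_k$ of Bercea and Even [BE20].

Bercea and Even proved that, for uniform keys and a large enough constant $c$, the probability that $p_0$ exceeds its expectation by $cn$ is $e^{-\Theta(n)}$. This leaves open how the tail depends on the distribution of the keys. Given $n$ and a budget of $t$ inspections, which distribution is least likely to exhaust the budget?

Uniform keys are the obvious guess, but the obvious arguments for them fail. One cannot argue key by key. With five uniform keys, a given key has depth $1$ with probability $1/16$, and this probability exceeds $0.08$ if the first bit is $0$ with probability $1/5$. One cannot argue split by split either: splitting four keys as $2+2$ leaves a heavier upper tail than splitting them as $1+3$ (Section 7). We show that the guess is nevertheless correct for bits, and that it is wrong for every alphabet with at least four symbols.

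**Comparing tails.** We use two standard orders.

**Definition 1.** Let $Y,Y'$ be random variables with values in $\{0,1,\dots,\infty\}$. We write

- $Y\le_1Y'$ if $\Pr[Y\ge t]\le\Pr[Y'\ge t]$ for every $t$;
- $Y\le_2Y'$ if $\mathbb E[\min(Y,t)]\le\mathbb E[\min(Y',t)]$ for every $t$.

These are first-order and second-order stochastic dominance. The first implies the second, and the second implies $\mathbb E[Y]\le\mathbb E[Y']$.

A *source* is an arbitrary probability distribution $\nu$ on infinite strings over $d\ge2$ symbols. In particular, the symbols within a string may be dependent. The uniform source is denoted by $\mathcal U$. We write $p_k^\nu$ for the $k$-excess path length of $n$ independent strings drawn from $\nu$.

### 1.1 Our Contributions

Our main result answers the question for binary tries.

**Theorem 2.** *Let $d=2$. For every source $\nu$, every $n\ge1$, every $k\ge0$ and every $t$,*
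$$\Pr[p_k^{\mathcal U}\ge t]\le\Pr[p_k^\nu\ge t].$$
*If $n\ge2$ and $\nu\ne\mathcal U$, then the inequality for $k=0$ is strict for some $t$.*

Thus uniform keys minimize the expectation of every increasing function of the path length, and they are the only keys that minimize all tail probabilities of $p_0$. Every lower bound on a tail probability for uniform keys holds, at the same threshold, for all sources. In statistical terms, the test that rejects uniformity when $p_0$ is large is unbiased for every sample size and every level.

Next, we determine the alphabets for which uniform keys are optimal in the second order.

**Theorem 3.** *The relation $p_0^{\mathcal U}\le_2p_0^\nu$ holds for all sources $\nu$ and all $n$ if and only if $d\le3$. Specifically:*

1. *If $d\le3$, then $p_k^{\mathcal U}\le_2p_k^\nu$ for every $\nu$, $n$ and $k$.*
2. *If $d\ge4$ and $n=2d^h-1$ for an integer $h\ge1$, then some source attains the smallest possible value of $p_0$ with strictly greater probability than $\mathcal U$.*

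Part 2 also rules out first-order dominance for $d\ge4$. We do not settle first-order dominance for $d=3$. For larger alphabets, including bytes, even the expectations can be in the wrong order.

**Theorem 4.** *If $d\ge42$ and $n=3d^2$, then there is a source $\nu$ with $\mathbb E[p_0^\nu]<\mathbb E[p_0^{\mathcal U}]$.*

We reduce the positive results to showing that one power series $K$ has nonnegative coefficients. This series satisfies a linear recurrence whose inhomogeneous term has mixed signs, and we construct an explicit nonnegative series that lies below it.

### 1.2 Related Work

The closest results we know concern a single round of balls into bins. Rinott [Rin73] showed that the expectation of a Schur-convex function of a multinomial vector is Schur-convex in the bin probabilities. Cohen and Sackrowitz [CS75] proved that the chi-square and likelihood ratio tests for equal cells are unbiased. These results give the analogue of Theorem 2 for the two Bucket Sort costs studied in [BE20]. They do not apply to the path length (Section 7). Recently, Long [Lon26] proved that the uniform distribution is stochastically extremal for the search cost of the move-to-front rule.

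For tries, the dependence on the source has mostly been studied asymptotically. Devroye [Dev84] treats keys with a density. Clément, Flajolet and Vallée [CFV01] show that, for a large class of sources, the leading constant of $\mathbb E[p_0]$ is the reciprocal of the entropy. Variances and limit laws appear in [JR88, FHZ13, LNS15]. The functional equation (1) below is classical; see [JR88]. We know of no earlier comparison of the whole distribution of the path length across sources.

### 1.3 Paper Organization

Section 2 fixes notation. Section 3 reduces the comparison of sources to the positivity of $K$. Section 4 treats $d=2$, and Section 5 treats $d=3$. The theorems are assembled in Section 6, and Section 7 contrasts tries with Bucket Sort. Appendix A contains the counterexamples, and Appendix B proves two counting inequalities used in Section 4.

## 2 Preliminaries and Definitions

**Path lengths.** For a finite word $w$, let $N_w$ be the number of keys with prefix $w$, and let $\nu(w)$ be the probability of this prefix. Then
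$$p_k\triangleq\sum_{|w|\ge k}N_w\cdot\mathbf 1[N_w\ge2].$$
For distinct binary keys this agrees with the definition in [BE20]. If two keys coincide, then $p_k=\infty$.

In a *minimal trie*, every internal node has at least two leaves below it. Let $\ell(T)$ denote the sum of the depths of the leaves of $T$. The keys induce a given minimal trie $T$ with $n$ leaves with probability $n!\prod_w\nu(w)$, where $w$ ranges over the leaves. For $\nu=\mathcal U$ this equals $n!\,d^{-\ell(T)}$.

**Series.** All series are formal series in $z$ and $v$, and $u\triangleq dv$. We write $f\preceq g$ if every coefficient of $g-f$ is nonnegative. Derivatives are taken with respect to $z$. With the convention $u^\infty=0$, for $s\in\{1,2\}$ we have
$$Y\le_sY'\iff \frac{\mathbb E[u^{Y}]-\mathbb E[u^{Y'}]}{(1-u)^s}\succeq0 .$$
Hence both orders are preserved by mixtures and by sums of independent variables.

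Let $X_n$ denote the path length $p_0$ of $n$ uniform keys. Let $a_n\triangleq\sum_Tv^{\ell(T)}$, summed over minimal tries with $n$ leaves, so that $a_0=a_1=1$ and $\mathbb E[u^{X_n}]=n!\,a_n$. Splitting at the root shows that $F(z)\triangleq\sum_na_nz^n$ satisfies
$$F(z)=Q(z)+(1-u)z,\qquad\text{where } Q(z)\triangleq F(vz)^d. \tag{1}$$

**The imbalance parameter.** Throughout, $q\in[0,1)$ is a real number, and $[m]\triangleq1+q+\dots+q^{m-1}$, with $[0]=0$. For series $f$ and $g$, define
$$f_q(z)\triangleq f(qz),\qquad\langle f,g\rangle\triangleq f_q\,g-g_q\,f .$$
Note that $\langle z^i,z^j\rangle=(q^i-q^j)z^{i+j}$ and $\langle hf,hg\rangle=h_qh\langle f,g\rangle$. Our main object is
$$K(z)\triangleq\frac{\langle F',F\rangle}{(1-u)(1-q)z}=\sum_{N\ge2}K_Nz^{N-2}.$$

## 3 Reductions

### 3.1 From Arbitrary Sources to Two Bins

**Lemma 5.** *Let $s\in\{1,2\}$. Suppose that $K/(1-u)^{s-1}\succeq0$ for every $q\in[0,1)$. Then $p_k^{\mathcal U}\le_sp_k^\nu$ for every $\nu$, $n$ and $k$.*

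*Proof.* Let $\pi$ be a probability vector on $M$ bins. Throw $n$ balls according to $\pi$, charge a bin that holds $b$ balls an independent copy of $X_b$, and let $Y_\pi$ be the total charge. Then $\mathbb E[u^{Y_\pi}]=n!\,[z^n]\prod_iF(\pi_iz)$.

We use the Schur–Ostrowski argument. If $\pi_1<\pi_2$, then with $q=\pi_1/\pi_2$,
$$\Big(\frac{\partial}{\partial\pi_1}-\frac{\partial}{\partial\pi_2}\Big)\frac{\mathbb E[u^{Y_\pi}]}{(1-u)^s}
=n!\,(\pi_2-\pi_1)\,[z^{n-2}]\frac{K(\pi_2z)}{(1-u)^{s-1}}\prod_{i\ge3}F(\pi_iz)\succeq0. \tag{2}$$
So moving mass from a heavier bin to a lighter one, without reversing their order, decreases $Y_\pi$ in the order $\le_s$. Finitely many such moves lead to the uniform vector. Hence the uniform vector minimizes $Y_\pi$.

Let $k=0$. We may assume that $n\ge2$. First consider sources whose symbols after position $h$ are uniform and independent of the first $h$ symbols. We use induction on $h$, for all $n$ simultaneously; the case $h=0$ is trivial. Let $\pi$ be the distribution of the first symbol. Given the first symbols of the keys, the $d$ subtries are independent, and the induction hypothesis applies to each of them. Therefore $p_0^\nu\ge_sn+Y_\pi\ge_sX_n$.

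For a general source, observe that the events $\{p_0\le i\}$ with $i\le h$ depend only on the first $h$ symbols of the keys. Indeed, two keys that agree on these symbols force $p_0>h$. Each inequality in Definition 1 involves finitely many such events, so it follows from the case already treated.

For general $k$, condition on the first $k$ symbols of all keys and apply the case $k=0$ below each of the $d^k$ nodes at depth $k$. This gives $p_k^\nu\ge_sY_\pi\ge_sp_k^{\mathcal U}$, where $\pi$ is now the distribution of the first $k$ symbols. ∎

### 3.2 A Linear Recurrence

Define an operator $\mathcal T$, which preserves nonnegativity, by
$$(\mathcal Tf)(z)\triangleq dv^2\,\big(F(qvz)F(vz)\big)^{d-1}f(vz).$$
Let $r_n\triangleq[n]-nq[n-2]$ for $n\ge2$.

**Lemma 6.** *We have $K=\mathcal TK+R$, where*
$$R\triangleq\frac{\langle1,F\rangle-\langle z,Q'\rangle}{(1-q)z}=1+u+\sum_{n\ge2}r_na_nz^{n-1}.$$

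*Proof.* By (1),
$$\langle F',F\rangle=\langle Q',Q\rangle+(1-u)\big(\langle1,F\rangle-\langle z,Q'\rangle\big).$$
Since $Q'(z)=uF(vz)^{d-1}F'(vz)$, we have
$$\langle Q',Q\rangle(z)=u\big(F(qvz)F(vz)\big)^{d-1}\langle F',F\rangle(vz).$$
Divide by $(1-u)(1-q)z$. The expansion of $R$ follows from $Q'=u+\sum_{n\ge2}na_nz^{n-1}$. ∎

The difficulty is that $r_n$ is negative for all large $n$ whenever $q>0$. We handle it by comparison.

**Observation 7.** *If $f=\mathcal Tf+g$ and $J\preceq\mathcal TJ+g$, then $J\preceq f$.*

Indeed, $f-J=\sum_{i\ge0}\mathcal T^i(\mathcal TJ+g-J)$. The sum converges formally because $\mathcal T$ raises the degree in $v$.

## 4 First-Order Dominance for Binary Tries

Throughout this section, $d=2$. We prove the following.

**Lemma 8.** *For every $q\in[0,1)$ and every $N\ge2$, we have $K_N\succeq0$ and $K_N\neq0$.*

### 4.1 Preliminaries

For $n\ge4$, let $c_n\triangleq\sum_{i=2}^{n-2}a_ia_{n-i}$. The next lemma allows us to trade one trie for two smaller ones. It is proved in Appendix B.

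**Lemma 9.** *The following hold:*

1. $2a_3/v\preceq(4+1/v)\,a_2^2$.
2. $4a_n\preceq(2+1/v)\,c_n$ *for every $n\ge4$.*

Let $S_m\triangleq m[m-1]$. For $2\le j\le m$, let $C\triangleq(m-j)q^j[m-j]\ge0$. The rule $[i+i']=[i]+q^i[i']$ gives
$$(1+q)S_m+r_m=S_{m+1}, \tag{3}$$
$$qS_m+r_{m+1}=1+q^m, \tag{4}$$
$$(q+q^j)S_m+(q+q^m)S_j+r_{j+m}=C+[j+m], \tag{5}$$
$$(1+q^j)S_m+(1+q^m)S_j-S_{j+m}=C-jq^{j-1}-mq^{m-1}. \tag{6}$$

Define $\tau_m,\beta_m,\gamma_m$ by the following table, and set $\alpha_m\triangleq S_m-\tau_m$ and $\gamma_1\triangleq0$.

| | $m=2$ | $m=3$ | $m\ge4$ |
|---|---|---|---|
| $\tau_m$ | $0$ | $0$ | $qm$ |
| $\beta_m$ | $1$ | $1+q$ | $qm+(1-q)^2$ |
| $\gamma_m$ | $0$ | $0$ | $q^2(m-2+q)$ |

For $m\ge4$ we have $\alpha_m\ge m(1+q^2)=2qm+m(1-q)^2$. Together with $\alpha_2=2$ and $\alpha_3=3(1+q)$, this gives
$$\alpha_m\ge2\beta_m\ge2\qquad\text{for every }m\ge2. \tag{7}$$

Our lower bound on $K$ is $J\triangleq\sum_{N\ge2}J_Nz^{N-2}$, where
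$$J_N\triangleq\frac1v\Big(\alpha_N+\frac{\beta_N}v\Big)a_N+\frac{\gamma_{N-1}}{v}\,a_{N-1}.$$
Each $J_N$ is a nonzero power series with nonnegative coefficients. By Observation 7, it suffices to show that $\mathcal TJ+R-J\succeq0$.

Since $a_2=v^2/(1-2v^2)$, we have $J_2=2v^2J_2+1+2v$. Hence the coefficient of $z^0$ in $\mathcal TJ+R-J$ vanishes. For $N\ge3$, use $a_n=v^n\sum_{j+m=n}a_ja_m$ with $n=N-1$ and $n=N$. The coefficient of $z^{N-2}$ becomes $v^{N-1}Z_N$, where
$$\begin{aligned}
Z_N={}&2\sum_{\substack{i+j+m=N\\ m\ge2}}q^i\Big(\alpha_m+\frac{\beta_m}v\Big)a_ia_ja_m
+2\sum_{\substack{i+j+m=N-1\\ m\ge2}}q^i\gamma_m\,a_1a_ia_ja_m\\
&+\Big(r_{N-1}-\frac{\gamma_{N-1}}v\Big)\sum_{j+m=N-1}a_1a_ja_m
-\Big(\alpha_N+\frac{\beta_N}v\Big)\sum_{j+m=N}a_ja_m .
\end{aligned}\tag{8}$$
All indices are nonnegative. The factors $a_1=1$ are inserted so that the positive indices of every product form a partition of $N$.

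We collect the terms of (8) by partition. The partition $(N)$ has coefficient $0$, and $(1,1,1)$ has coefficient $r_2=1+q$. Partitions with four parts occur only in the second sum. Partitions with three parts, all at least $2$, occur only in the first sum. All of these coefficients are nonnegative.

The remaining partitions are listed below, with $2\le j\le m$. Each has coefficient $2(A+B/v)$, except that the factor $2$ is absent in the last two rows when $j=m$.

| partition | $A$ | $B$ |
|---|---|---|
| $(1,m)$ | $(1+q)\alpha_m+\gamma_m+r_m-\alpha_{m+1}$ | $(1+q)\beta_m-\gamma_m-\beta_{m+1}$ |
| $(1,1,m)$ | $q\alpha_m+(1+q)\gamma_m+r_{m+1}$ | $q\beta_m-\gamma_{m+1}$ |
| $(1,j,m)$ | $(q+q^j)\alpha_m+(1+q^j)\gamma_m+(q+q^m)\alpha_j+(1+q^m)\gamma_j+r_{j+m}$ | $(q+q^j)\beta_m+(q+q^m)\beta_j-\gamma_{j+m}$ |
| $(j,m)$ | $(1+q^j)\alpha_m+(1+q^m)\alpha_j-\alpha_{j+m}$ | $(1+q^j)\beta_m+(1+q^m)\beta_j-\beta_{j+m}$ |

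### 4.2 Bounding the Four Types of Terms

**Claim 10.** *For $(1,m)$, we have $A\ge0$ and $B=0$.*

*Proof.* By (3), $A=\tau_{m+1}-(1+q)\tau_m+\gamma_m$. This equals $0$ for $m=2$, equals $4q$ for $m=3$, and equals $q(1-q)^2$ for $m\ge4$. Substitution gives $B=0$; note that $\beta_4=(1+q)^2$. ∎

**Claim 11.** *For $(1,1,m)$, we have $A\ge0$. Moreover, $B\ge0$ if $m\ne3$, and $B\ge-q^3$ if $m=3$.*

*Proof.* By (4), $A=1+q^m$ for $m\le3$. For $m\ge4$,
$$A=1+q^m+q^2\big((m-1)q-2+q^2\big)\ge(1-q^2)^2 .$$
The value of $B$ is $q$ for $m=2$, is $q-q^2-q^3$ for $m=3$, and is $q-q^2$ for $m\ge4$. ∎

**Claim 12.** *For $(1,j,m)$, we have $A,B\ge0$. For $(1,2,2)$, we have $A\ge4q^3$ and $B\ge q^3$.*

*Proof.* By (5), $A=C+[j+m]-\lambda(j,m)-\lambda(m,j)$, where
$$\lambda(i,i')\triangleq(q+q^i)\tau_{i'}-(1+q^i)\gamma_{i'}.$$
This vanishes for $i'\le3$. For $i'\ge4$, since $q(2-q)\le1$,
$$\lambda(i,i')=i'q^{i+1}(1-q)+(1+q^i)q^2(2-q)\le i'q^{i+1}(1-q)+q+q^{i+1}.$$
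Now $(m-j)q^j\le C$ and $jq^{j-1}(1-q)\le[j](1-q)\le1$. Therefore
$$\lambda(j,m)\le C+q+q^2+q^{j+1},\qquad\lambda(m,j)\le q+q^2+q^{j+1}.$$
If $j\le3$, then $\lambda(m,j)=0$ and $A\ge[4]-q-q^2-q^3>0$. If $j\ge4$, then
$$A\ge[6]-2(q+q^2+q^5)\ge(1-q)^2(1+q)\ge0 .$$

For $B$, note that $\gamma_{j+m}\le q^2(j+m-1)$. Also, $\beta_i\ge q(i-1)$ for all $i\ge2$, so $q\beta_j+q\beta_m\ge q^2(j+m-2)$. If $m\ge4$, the missing $q^2$ is supplied by the stronger bound $\beta_m\ge qm$. If $j=2$, it is supplied by $q^j\beta_m\ge q^2$. In the remaining case $j=m=3$, we have $2(q+q^3)(1+q)\ge4q^2(1+q)\ge\gamma_6$.

For $(1,2,2)$, the exact values are $A=[4]$ and $B=2q-q^3$. ∎

**Claim 13.** *For $(j,m)$, we have $B\ge0$, and*
$$-A\le\begin{cases}0&\text{if } m\le3,\\ 4q^{j/2}\beta_m&\text{if } j\ge4,\\ 4q^{m/2}\beta_j&\text{if } j\le3<m.\end{cases}$$

*Proof.* If $m\ge4$, then $B\ge\beta_j-qj+q^j\beta_m$. This is nonnegative for $j\ge4$, and it is at least $(1-q)^2$ for $j=2$. For $(2,2)$ we have $B=(1-q)^2$. In the three remaining cases:

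- $B=1-2q+2q^3$ for $(2,3)$;
- $B=1-2q-q^2+2q^3+2q^4$ for $(3,3)$;
- $B\ge1-2q+q^3(1+q)^2$ for $(3,m)$ with $m\ge4$.

Each of these is at least $1-2q-q^2+2q^3+q^4=(1-q-q^2)^2$.

By (6), $-A=\xi(j,m)+\xi(m,j)-C$, where
$$\xi(i,i')\triangleq iq^{i-1}-iq+(1+q^{i'})\tau_i.$$
For $i\le3$ we have $\xi(i,i')\le0$, which settles the case $m\le3$. For $i\ge4$ we have $\xi(i,i')=i(q^{i-1}+q^{i'+1})$. Thus, if $j\ge4$,
$$-A\le4mq^{j-1}\le4mq^{j/2+1}\le4q^{j/2}\beta_m.$$

Finally, let $j\le3<m$. Then
$$-A\le m(q^{m-1}+q^{j+1})-(m-j)q^j[m-j].$$

- If $m-j\ge4$, then $[m-j]\ge2(q+q^{m-j-1})$ and $2(m-j)\ge m$. Hence $-A\le0$.
- If $m-j\in\{2,3\}$, then $[m-j]\ge q+q^{m-j-1}$. Hence $-A\le2jq^{j+1}\le4q^3\beta_j$.
- If $m-j=1$, then $(j,m)=(3,4)$ and $-A\le3q^3+4q^4\le4q^3\beta_3$.

In the last two cases $m\le6$, so $q^3\le q^{m/2}$. ∎

### 4.3 Proof of Lemma 8

By Claims 10–13, the only partitions that can contribute negatively to $Z_N$ are $(1,1,3)$ and the partitions $(j,m)$ with $j\ge2$ and $m\ge4$.

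The contribution of $(1,1,3)$ is at least $-2q^3a_3/v$. The contribution of $(1,2,2)$ is at least $q^3(4+1/v)a_2^2$. Their sum is nonnegative by Lemma 9(1).

We pay for the partitions $(j,m)$ with the terms of the first sum in (8) whose three indices are all at least $2$. Since $q^i+q^{h-i}\ge2q^{h/2}$, these terms add up to at least
$$2\sum_{\substack{h+h'=N\\h\ge4,\ h'\ge2}}q^{h/2}\Big(\alpha_{h'}+\frac{\beta_{h'}}v\Big)c_ha_{h'}
\;\succeq\;8\sum_{\substack{h+h'=N\\h\ge4,\ h'\ge2}}q^{h/2}\beta_{h'}\,a_ha_{h'},$$
where we used (7) and Lemma 9(2). By Claim 13, the partition $(j,m)$ is paid for by the term $(h,h')=(j,m)$ if $j\ge4$, and by the term $(h,h')=(m,j)$ if $j\le3$. No term is used twice.

Hence $Z_N\succeq0$ for every $N\ge3$, and Observation 7 gives $K\succeq J$. ∎

## 5 Second-Order Dominance for Ternary Tries

**Lemma 14.** *If $d=3$, then $K/(1-u)\succeq0$ for every $q\in[0,1)$.*

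*Proof.* Let
$$R^*\triangleq R-(1-u)=\frac{\langle1,Q\rangle-\langle z,Q'\rangle}{(1-q)z},$$
and let $K^*$ solve $K^*=\mathcal TK^*+R^*$. By Lemma 6,
$$\frac K{1-u}=\frac{K^*}{1-u}+\sum_{i\ge0}\mathcal T^i1 .$$
So it suffices to prove that $K^*\succeq0$. Define
$$P\triangleq F-1-z,\qquad\Theta\triangleq zP',\qquad G\triangleq F^2=\sum_ng_nz^n,\qquad J\triangleq\frac{\langle1,\Theta\rangle}{2v(1-q)z^2}.$$
Then $J\succeq0$. By (1), $\Theta(z)$ equals $3\big(G\Theta+z(G-1)\big)$ evaluated at $vz$. It follows that $\frac23v(1-q)z^2(\mathcal TJ+R^*-J)=\Phi(vz)$, where
$$\Phi\triangleq\langle G-1,G\Theta\rangle-\langle1,z(G-1)\rangle+\tfrac23z\langle1,F^3\rangle-2z\langle z,GF'\rangle .$$
By Observation 7, it remains to show that $\Phi\succeq0$.

Apply the identity $z\langle z,f\rangle=\langle z,zf\rangle-(1-q)z^2f_q$ to $f=GF'$, for which $zf=G\Theta+zG$. This yields
$$\begin{aligned}\Phi={}&\langle G-1-2z,\,G\Theta\rangle+z\Big\{\tfrac23\langle1,F^3\rangle-(1+2qz)\langle1,G\rangle\Big\}\\&+(1-q)z\Big\{2z(GF')_q-(G_q-1)\Big\}.\end{aligned} \tag{9}$$
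We bound the three terms separately.

*First term.* We have
$$\langle P,\Theta\rangle=\sum_{2\le i<j}(j-i)(q^i-q^j)a_ia_jz^{i+j}\succeq0.$$
Hence, for every $h\succeq0$,
$$\langle P,h\Theta\rangle=h_q\langle P,\Theta\rangle+P_q\Theta\langle1,h\rangle\succeq0 .$$
Write $G-1-2z=z^2+FP+(1+z)P$ and $G=(1+z)(F+P)+P^2$. Then $\langle FP,G\Theta\rangle=F_qF\langle P,F\Theta\rangle\succeq0$, and
$$\langle(1+z)P,G\Theta\rangle=(1+qz)(1+z)\langle P,(F+P)\Theta\rangle+P_qP\langle1+z,P\Theta\rangle\succeq0 .$$
So the first term of (9) is at least $\langle z^2,G\Theta\rangle$. Moreover,
$$G\Theta\succeq F\Theta+zP=\tfrac12zG'-z-z^2,$$
so $[z^n]G\Theta\succeq ng_n/2$ for $n\ge3$.

*Second term.* We have
$$\tfrac23\langle1,F^3\rangle=\tfrac12(F+F_q)\langle1,G\rangle+\tfrac16(F-F_q)^3.$$
Since $F+F_q\succeq2+(1+q)z$, the first pair of braces in (9) is at least $\frac{1-3q}2z\langle1,G\rangle$.

*Third term.* We have $2GF'=FG'\succeq(1+z)G'$ and $z(G')_q\succeq G_q-1$. So the second pair of braces is at least $qz^2(G')_q$.

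Adding the three bounds gives $\Phi\succeq\frac{1-q}2\sum_{n\ge1}\rho_ng_nz^{n+2}$. Here $\rho_1=1-q$, and for $n\ge2$,
$$\begin{aligned}\rho_n&=nq^2[n-2]+(1-3q)[n]+2nq^n\\&=1-2q+(n-2)q^2[n-2]+(2n-3)q^n\;\ge\;(1-q)^2 .\end{aligned}$$
Hence $\Phi\succeq0$. ∎

## 6 Proof of Theorems 2, 3 and 4

The inequality in Theorem 2 follows from Lemma 8 and Lemma 5 with $s=1$.

For strictness, let $n\ge2$ and $\nu\ne\mathcal U$. Choose a shortest word $w$ with $\nu(w0)\ne\nu(w1)$. The first $|w|$ symbols of a key are uniform under $\nu$, and we condition on these symbols for all keys. The nodes of depth less than $|w|$ then contribute the same amount under both sources. Each subtrie rooted at depth $|w|$ contributes at least as much in expectation under $\nu$ as under $\mathcal U$.

With positive probability $N_w=n$. In that case the subtrie at $w$ has expected path length at least $n+\mathbb E[Y_\pi]$, where $\pi\ne(\frac12,\frac12)$ is the distribution of the symbol that follows $w$. By (2) and $K_n\ne0$, this exceeds $\mathbb E[X_n]$, which is finite. Hence $\mathbb E[p_0^\nu]>\mathbb E[p_0^{\mathcal U}]$, and some tail inequality is strict.

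Part 1 of Theorem 3 follows from Theorem 2 if $d=2$. If $d=3$, it follows from Lemma 14 and Lemma 5 with $s=2$. Part 2 is Lemma 15 in Appendix A. It contradicts second-order dominance at $t=\ell^*+1$, where $\ell^*$ is the smallest possible value of $p_0$. Theorem 4 is Lemma 16. ∎

## 7 Discussion: Comparison to Bucket Sort

The two Bucket Sort costs in [BE20] are $\sum_jB_j^2$ and $\sum_jB_j\log B_j$, where $B_j$ is the occupancy of bucket $j$. Both are sums of a convex function of the occupancies, so evening out two buckets never increases them. By Rinott's theorem, uniform keys minimize their tails for every number of buckets.

The path length has no such monotonicity. A node with $b$ keys pays $b\cdot\mathbf 1[b\ge2]$, which is not convex in $b$, and the effect survives summation over the levels. For $d=2$ and an independent copy $X_2'$ of $X_2$,
$$\Pr[X_2+X_2'=2i]=(i-1)2^{-i},\qquad\text{whereas}\qquad\Pr[X_1+X_3\ge2i]=O(2^{-i}).$$
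Far in the tail, the even split of four keys is therefore the worse one. Theorem 2 says that this effect is always outweighed once the split is averaged over its binomial distribution.

For $d\ge4$, a different effect wins at the other end of the distribution. In the shortest tries of Lemma 15, the nodes at one level hold either $1$ key or $d$ keys. Such uneven occupancies become more likely under a small bias.

Between these cases lies $d=3$, where we prove only second-order dominance. Whether first-order dominance holds there remains open.

## A Counterexamples

For $h\ge1$, define the source $\nu_{h,\varepsilon}$ as follows. Two fixed words of length $h$ have probabilities $(1+\varepsilon)d^{-h}$ and $(1-\varepsilon)d^{-h}$. Every other word of length $h$ has probability $d^{-h}$. All later symbols are uniform and independent.

**Lemma 15.** *Let $d\ge4$ and $n=2d^h-1$. For all sufficiently small $\varepsilon>0$, the smallest possible value of $p_0$ is strictly more likely under $\nu_{h,\varepsilon}$ than under $\mathcal U$.*

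*Proof.* Let $M=d^h$ and $b=(M-1)/(d-1)$, so that $n=M+(d-1)b$. By convexity, every integer $i$ satisfies
$$Md^{-i}\ge1-(i-h)(1-1/d),$$
with equality only for $i\in\{h,h+1\}$. Sum this over the depths of the leaves of a trie $T$ and apply Kraft's inequality. The result is $\ell(T)\ge hn+db$. Equality holds exactly when $b$ of the $M$ nodes at depth $h$ have $d$ leaves as children and the other $M-b$ nodes are leaves.

Let $\pi_1,\dots,\pi_M$ be the probabilities of the words of length $h$. The minimum is attained with probability
$$n!\,d^{-db}\prod_{i=1}^M\pi_i\cdot\sum_{|I|=b}\ \prod_{i\in I}\pi_i^{d-1}.$$
A uniformly random $b$-set $I$ contains exactly one of the two perturbed words with probability $\frac{2b(M-b)}{M(M-1)}$, and it contains both with probability $\frac{b(b-1)}{M(M-1)}$. Hence the ratio of the displayed expression to its value at $\varepsilon=0$ is $1+\kappa\varepsilon^2+O(\varepsilon^4)$, where
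$$\kappa=-1+\binom{d-1}2\frac{2b(M-b)}{M(M-1)}-(d-1)\frac{b(b-1)}{M(M-1)}=d-4+\frac2M>0 .\qquad∎$$

**Lemma 16.** *Let $d\ge42$ and $n=3d^2$. For all sufficiently small $\varepsilon>0$, the expectation of $p_0$ is smaller under $\nu_{1,\varepsilon}$ than under $\mathcal U$.*

*Proof.* We have $\mathbb E[p_0^\nu]=\sum_w\phi(\nu(w))$, where $\phi(x)=nx\big(1-(1-x)^{n-1}\big)$. Note that $\phi''(x)=n(n-1)(2-nx)(1-x)^{n-3}$. The expectation under $\nu_{1,\varepsilon}$ is an even function of $\varepsilon$. Its second derivative at $0$ is
$$\frac{2n(n-1)}d\sum_{i\ge1}d^{-i}(2-nd^{-i})(1-d^{-i})^{n-3}.$$
Termwise differentiation is valid because the differentiated series converge uniformly.

The term $i=1$ is negative. The term $i=2$ equals $-d^{-2}(1-d^{-2})^{3(d^2-1)}<-d^{-2}e^{-3}$. The remaining terms add up to at most $2d^{-2}/(d-1)$. Since $d-1\ge41>2e^3$, the second derivative is negative. ∎

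## B Proof of Lemma 9

Here $d=2$. By (1), with $c_3=0$,
$$a_2=\frac{v^2}{1-2v^2},\qquad a_n=\frac{v^n}{1-2v^n}(2a_{n-1}+c_n)\quad\text{for }n\ge3. \tag{10}$$
Suppose that $f$ is the product of $a_2$ and a nonnegative Laurent series in $v$. Then $(1-2v^2)f\succeq0$, so
$$v^{i+2}f\preceq\tfrac12v^if\qquad\text{for every integer }i. \tag{11}$$
By (10) and induction, (11) applies to every $a_n$ with $n\ge2$, and to every nonnegative multiple of it.

**Claim 17.** *For $n\ge2$, we have $a_{n+1}\preceq(1+2v)a_2a_n$.*

*Proof.* Let $T$ be a minimal trie with $n+1$ leaves. Walk down from the root, going left if the left subtree has at least two leaves and right otherwise. Stop at the first node $w$ with exactly two leaves below it. Replacing the subtree $T_w$ by a leaf gives a minimal trie $T'$ with $n$ leaves, and
$$\ell(T)=\ell(T')+\ell(T_w)+|w|.$$
The triple $(T',w,T_w)$ determines $T$.

Define the *spine* of $T'$ as the path from the root that moves to the left child if it is internal, otherwise moves to the right child if it is internal, and otherwise stops. The parent of $w$ lies on the spine. The last node of the spine has two leaf children, and every other node on it has at most one. Hence, for a fixed $T'$ whose spine has $h$ nodes, the tries $T$ that produce $T'$ have total weight at most
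$$v^{\ell(T')}(v+v^2+\dots+v^{h-1}+2v^h)\,a_2 .$$
By (11), the odd powers in the parentheses can be replaced by $2v$, and the even powers by $1$. Summing over $T'$ proves the claim. ∎

Let $f\triangleq a_2/(1-4v^6)$. Then $a_3=(2v^3+4v^6)f$, and (11) gives $f\preceq2a_2$. Also,
$$a_2^2=\frac{v^2+2v^4+4v^6}{1-8v^6}\,a_2\succeq(v^2+2v^4+4v^6)f\succeq12v^6f. \tag{12}$$

**Part 1.** By (12), $2a_3/v=4v^2f+8v^5f\preceq4a_2^2+a_2^2/v$.

**Part 2.** Let $\mu\triangleq\frac12+\frac1{4v}$. We show that $a_n\preceq\mu c_n$.

*The case $n=4$.* Here $c_4=a_2^2$. Using (10) and $(1-4v^4)a_2=v^2+2v^4$, we obtain
$$(1-2v^4)(\mu a_2^2-a_4)=\tfrac14(v+2v^3)a_2+\tfrac12(v^2+2v^4)a_2+\tfrac12v^3a_2^2-2v^4a_3 .$$
The subtracted term is $2v^4a_3=4v^7a_2+8v^{10}f+16v^{13}f$. By (11) and (12),
$$4v^7a_2\preceq\tfrac14(v+2v^3)a_2,\qquad 8v^{10}f\preceq2v^4a_2\preceq\tfrac12(v^2+2v^4)a_2,\qquad16v^{13}f\preceq\tfrac12v^3a_2^2 .$$
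So the right-hand side is nonnegative, and it remains so after division by $1-2v^4$.

*The case $n=5$.* Here $c_5=2a_2a_3\succeq4v^3a_2^2$. By the previous case and (11),
$$v^5(2a_4+c_5)\preceq\big(\tfrac12v^2\mu+v^5\big)c_5\preceq\tfrac18(1+3v)c_5 .$$
By (11), the factor $\frac1{1-2v^5}=\frac{1+2v^5}{1-4v^{10}}$ in (10) can be replaced by $\frac87(1+\frac v2)$. Therefore
$$a_5\preceq\tfrac17(1+3v)\big(1+\tfrac v2\big)c_5\preceq\big(\tfrac14+\tfrac v2\big)c_5\preceq\mu c_5 .$$

*The case $n\ge6$.* By Claim 17, $2a_{n-1}\preceq(1+2v)\cdot2a_2a_{n-2}\preceq(1+2v)c_n$. Let $g\triangleq(1+v)c_n$. By (11), $vg\preceq g$ and $v^2g\preceq g/2$, so $v^ng\preceq g/8$. Equation (10) now gives
$$a_n\preceq\frac{2v^n}{1-2v^n}\,g\preceq\frac g3\preceq\frac13\Big(1+\frac1{2v}\Big)c_n\preceq\mu c_n .\qquad∎$$
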